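# The Exact Download Cost of Closing the Access-Pattern Side Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The addresses that a client touches in remote memory form a side channel. Closing it with an oblivious RAM costs $\Theta(\log(N/m))$ block transfers per request, where $N$ blocks are stored and the client can hold $m$. We determine the leading constant for downloads. We assume a passive server, visible request boundaries, uncharged address bookkeeping, blocks of at least $\ln^2N$ bits, $\ln^8N\le m\le N^{1-\Omega(1)}$, and between $N$ and $N^{O(1)}$ requests. The optimal number of downloads per request is then $(1+o(1))\ln(N/m)$. The lower bound allows arbitrary coding of the data and a maximal leakage of $N^{-1+o(1)}$ bits per request. The matching scheme has zero leakage and negligible error probability. We also show that leaking only $\ln^3N/\sqrt m=o(1)$ bits per request lowers the cost to $(\frac12+o(1))\log_2(N/m)$, about 28% less. This second value is optimal among uncoded schemes with vanishing leakage per request.

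## 1 Introduction

A designer facing a side channel needs to know what it costs to close the channel, and how much a little leakage would save. Wu, Wagner and Suh [1] made these questions precise by minimizing cost subject to a bound on maximal leakage [2]. They solved the problem for memoryless protection under costs that model delay and padding.

Memory access patterns lie outside that theory, because hiding them efficiently requires moving data in a way that depends on the past. Oblivious RAM (ORAM) [3] closes this channel, and its cost is known up to a constant factor [4, 5, 8]. Much work has gone into reducing that factor [5, 6, 7]. To our knowledge its optimal value was unknown, with or without leakage.

In the model of Section 2, we contribute the following.

1. We prove that a scheme leaking at most $N^{-1+o(1)}$ bits per request downloads at least $(1-o(1))\ln(N/m)$ blocks per request, however it encodes the data.
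2. We give a new zero-leakage ORAM that meets this bound. It uses neither a tree nor a hierarchy of tables. Instead, it keeps the time since a block was last moved nearly uniform between 1 and the block's recency rank.
3. We show that a vanishing leakage rate lowers the cost to $(\frac12+o(1))\log_2(N/m)$, and that no uncoded scheme with vanishing leakage rate does better.

The first part of the paper sets up the problem (Section 2) and states the main theorem (Section 3). The second part describes the two optimal schemes (Section 4). Section 5 discusses related work, and the proofs are in Appendix A.

## 2 Threat Model and Problem Formulation

### 2.1 Threat Model

- A client maintains $N$ blocks of $b$ bits with the help of a server. The server has any number of $b$-bit cells, and only lets the client download or upload a cell. Blocks and cells are initially zero.
- The client receives $n$ requests, each of which reads or writes one block. It must finish each request before seeing the next. The request sequence is the intermediate $X$ of [1].
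- For each request, the adversary sees the ordered list of cell addresses downloaded and uploaded. This is the output $Y$. Cell contents are hidden, as by encryption.
- Between requests, the client keeps at most $mb$ bits. *Bookkeeping is free*: the client may also consult its private randomness and the types and addresses of all past requests. This corresponds to the usual accounting for large blocks, in which the position map stays with the client.
- For every request sequence, all reads are answered correctly with probability at least $1-1/N$.

### 2.2 Cost and Leakage

**Definition 1. (Basic Quantities)**

- The *cost* of a scheme is the expected number of downloads divided by $n$, maximized over request sequences.
- Its *leakage rate* is its maximal leakage per request,
$$\frac1n\log_2\sum_y\max_x P(Y=y\mid X=x).$$
- A scheme is *uncoded* if it treats each written value as an opaque ball. Each cell holds at most one ball, transfers copy balls, and the client keeps at most $m$ balls between requests. To answer a read of a written block, the client must hold the right ball during that request. This is the balls-and-bins model [3, 9].
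- $C^*(\ell)$ is the infimum of the cost over schemes with leakage rate at most $\ell$. $C_u^*(\ell)$ is the same infimum over uncoded schemes.

We use one property of maximal leakage: it is at least $I(X;Y)$ for every distribution of $X$ [2, Lemma 2].

Throughout, $\gamma\in(0,1)$ is fixed, $N\to\infty$, and
$$\ln^8N\le m\le N^{1-\gamma},\qquad b\ge\ln^2N,\qquad N\le n\le N^{1/\gamma}.\tag{1}$$
A probability is *negligible* if it is $N^{-\omega(1)}$.

## 3 Optimal Cost at and near Zero Leakage

### 3.1 Main Result

**Theorem 1. (Main Theorem)** *In the model of Section 2, assume (1).*

1. *If $\ell\le N^{-1+o(1)}$, and in particular if $\ell=0$, then*
$$C^*(\ell)=(1+o(1))\ln(N/m).$$
*This cost is attained by an uncoded scheme with zero leakage that also uploads only $(1+o(1))\ln(N/m)$ blocks per request.*

2. *If $\ln^3N/\sqrt m\le\ell=o(1)$, then*
$$C^*(\ell)\le C^*_u(\ell)=\left(\tfrac12+o(1)\right)\log_2(N/m).$$
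*This cost is attained by a scheme that uploads $O(\log(N/m))$ blocks per request.*

*Both schemes err with negligible probability.*

The first lower bound shows that, for nearly every $s$, about $s$ blocks must be in transit in cells that are downloaded within $s$ requests of being uploaded. The cheapest way to meet all these constraints is to download cells of age $g$ at rate $1/g$, which sums to a natural logarithm. Our first scheme realizes this profile.

### 3.2 Implications of Theorem 1

First, the theorem settles the download bandwidth of ORAM in this model: it is $0.693\ldots\times\log_2(N/m)$. Counting both directions, our scheme moves about $1.39\log_2(N/m)$ blocks per request. For comparison, Path ORAM moves $10\log_2N$ blocks with its proved bucket size [5], and Ring ORAM moves roughly $3\log_2N$ [6]. Caching the top of their trees replaces $N$ by about $N/m$.

Second, the trade-off curve drops by a constant factor over a vanishing range of leakage rates. For memoryless protection, convexity shows that the first bits of leakage save the most [1]. Here, removing the last $o(1)$ bits per request raises the cost by a factor of at least $2\ln2-o(1)\approx1.39$.

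Third, very small leakage saves nothing to first order. A budget of $N^{o(1)}$ bits for every $N$ requests leaves the cost unchanged.

The theorem does not determine the curve between its two ranges of $\ell$, or at constant $\ell$. It leaves open whether coding helps in the second range, and what the best constant is for downloads plus uploads. The $o(1)$ terms decay slowly, and we make no attempt to economize on bookkeeping or computation.

## 4 The Two Protection Schemes

### 4.1 Overview

Rank the blocks by how recently they were requested. Suppose that the *age* of the block of rank $z$, meaning the time since it was last moved, is uniform on $\{1,\dots,z\}$. In the terms of [1], this is a triangular channel from rank to age whose column maxima are $1/g$. Their sum, the exponentiated leakage, is about $\ln N$. It counts the downloads needed to cover every row, and so to hide the rank.

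Keeping the ages uniform also takes about $\ln N$ moves per request. The key point is that the same downloads can do both jobs. The ranks always form a permutation, so the expected number of blocks of each age does not depend on the requests. Hence neither does the expected number that leave each age. Whatever a request consumes at some age is exactly offset by a smaller need for maintenance there.

The construction turns this identity of expectations into an identity of distributions. Scheme I has zero leakage. Scheme II moves blocks less often, loses the exact offset, and repairs the deficit by leaking a little.

Set
$$\varepsilon=\frac1{\ln\ln N},\quad M=\left\lfloor\frac{\sqrt m}{\ln N}\right\rfloor,\quad A=M^2,\quad B=\lceil\varepsilon M\rceil,\quad c=\frac1{2\ln2}.$$

### 4.2 Hidden Ages

**Definition 2. (Indices)** Initially block $a$ has index $a$. A requested block moves to index 1.

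- In Scheme I, every block whose index was smaller than that of the requested block moves up by one. The index is thus the recency rank.
- In Scheme II, every unrequested block moves up by one. After every $\lceil1/\varepsilon\rceil$ requests we insert an extra read, cycling through the blocks. These reads are then treated as ordinary requests.

In both schemes the indices are distinct and are bounded by a power of two $Z$ with $N\le Z\le N\ln N$. Put
$$\Lambda=\ln(2Z/A)=(1+o(1))\ln(N/m).$$

**Definition 3. (Patterns and Age Laws)** The *Poisson pattern* is a Poisson process on $(0,\infty)$ with intensity $1/x$. The *binary pattern* is the set
$$\Big\{2^\theta\sum_{i<j}\beta_i2^i:\ j\in\mathbb Z\Big\},$$
where $\theta$ is uniform on $[0,1)$ and $(\beta_i)_{i\in\mathbb Z}$ are fair bits, all independent. Let $R$ be the Poisson pattern with probability $\eta$ and the binary pattern otherwise. We take $\eta=1$ in Scheme I and $\eta=4\varepsilon$ in Scheme II.

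For an index $z$, let $v$ be uniform on $(z-1,z)$ and let $\xi$ be uniform on $[1-\varepsilon,1]$, with $R,v,\xi$ independent. Put $y^*=\max(R\cap(0,v])$. Let $F_z$ be the law of $\lceil\xi y^*\rceil$. For $y>0$, let $W_y$ be the law of $\lceil\xi y\rceil$.

**Definition 4. (Stamps)** Every block has a hidden integer *stamp* $\tau$. Its *age* just before request $u$ is $u-\tau$. The initial ages are independent, with law $F_z$ for the block of index $z$.

At request $u$, the requested block receives stamp $u$. Any other block, with age $g$ and index moving from $z$ to $z'$, independently keeps its stamp with probability $F_{z'}(g+1)/F_z(g)$. Otherwise it is *refreshed* and receives stamp $u$. For this block, write
$$d(g)=F_z(g)-F_{z'}(g+1).$$

Lemma 3 shows that $d\ge0$, so the rule is well defined. Note that $F_1$ is concentrated on 1. By induction, for any fixed request sequence the blocks evolve independently, and a block of index $z$ always has age law $F_z$. Thus $d(g)$ is the probability that the block has age $g$ and is refreshed.

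### 4.3 Buckets and Tapes

Divide the integers into *batches* of $M$ consecutive times. During the batch $t_0+1,\dots,t_0+M$, where $M$ divides $t_0$, a stamp is *old* if it is at most $t_0-A$.

**Definition 5. (Buckets)** Blocks whose stamps are not old are kept by the client, apart from those still waiting to be downloaded. At the end of each batch, the stamps of one earlier batch become old. The client lists the blocks that still carry those stamps and pads the list with dummies to length $K$. It permutes the list uniformly and uploads it to fresh cells as a *bucket*.

We take $K=\lceil(1+\sqrt\varepsilon)M\Lambda\rceil$ in Scheme I and $K=\lceil15M\Lambda\rceil$ in Scheme II. The initial buckets are laid out in the same way. They need no uploads, since all data is zero.

Downloading each refreshed block at once would correlate the output with the new stamps. We therefore queue refreshes in a way that makes them look like dummy downloads.

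**Definition 6. (Tapes)** Each batch starts with one empty *tape* for every stamp $\tau\in(t_0-2Z,t_0]$. A tape is a half-line carrying points. It has a *head* and a *frontier*, both initially at 0. For a law $\pi$ on the tapes, there are three operations.

- **Append**$(\pi,S)$ draws $E\sim\mathrm{Exp}(1)$ and moves each frontier forward by $E\pi(\tau)$. It places a single point, at the new frontier of tape $S$.
- **Draw**$(\pi)$ moves the heads at speeds $\pi(\tau)$ until one reaches a new point, and reports that point's tape.
- **Advance** moves each head by a prescribed distance and reports the points reached, in order of stamp.

A head that moves beyond its frontier pushes the frontier along. The new stretch is filled with an independent Poisson process of rate 1.

### 4.4 Serving a Request

Let the block requested at time $u$ have index $z^*$ and age $g^*$.

1. **Refresh.** Update the stamps. For each refreshed block that had index above $A$ and stamp $S\le t_0$, call Append$(\pi,S)$ with $\pi(\tau)\propto d(u-\tau)$ for $\tau\le t_0$. Label the new point with the block.
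2. **Fetch.** Sample $(R,v,\xi)$ as in Definition 3 for index $z^*$, conditioned on $\lceil\xi y^*\rceil=g^*$. Go through the points $y\in R\cap(A,2Z]$ in increasing order. If $y=y^*$, report the stamp $u-g^*$, labelled with the requested block. Otherwise call Draw$(\pi)$ with $\pi(\tau)=W_y(u-\tau)$.
3. **Top up** (Scheme II only). The request has *class* $j$ if $2^{j-1}<z^*\le2^j$ and $2^j>A$. At every $B$-th request of class $j$, advance each old tape with $u-\tau\le2^{j+1}$ by $4B/2^j$.
4. **Flush.** If $u$ ends its batch, or if $R\cap(2M,A]=\emptyset$, advance each old tape with $u-\tau\le2Z$ by $15\varepsilon M/(u-\tau)$.
5. **Answer.** Read or overwrite the requested block in the client's memory.

Each report of an old stamp causes one download from that stamp's bucket. The client takes the labelled block if there is a label, and an unread dummy otherwise. Other reports cause no download.

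If the client or a bucket overflows, or a needed block is missing, data is lost and the bookkeeping continues unchanged. If a wanted bucket entry is unavailable, the first unread entry of the unpermuted list is downloaded instead. Once all $K$ entries of a bucket have been read, further downloads from it are skipped.

## 5 Related Work

The minimization of cost under a maximal leakage constraint follows Wu, Wagner and Suh [1], with the metric of Issa, Wagner and Kamath [2]. The structural theorem of [1] concerns memoryless schemes and does not apply here.

Goldreich and Ostrovsky [3] introduced ORAM and proved a lower bound whose scope was clarified by Boyle and Naor [9]. The closest result to our first lower bound is the $\Omega(\log(N/m))$ theorem of Larsen and Nielsen [4]. It has been extended to hidden request boundaries [11] and to other cell sizes [12]. Their proof and ours use the information transfer method of Pătraşcu and Demaine [10]. Counting transfers over a binary tree of time intervals yields at best $\frac12\log_2(N/m)$. We gain by decoding the blocks one at a time and charging only for sufficiently young cells. The resulting harmonic sum resembles the lower bound for harmonic broadcasting [17].

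Upper bounds of optimal order include [5, 8], and [6, 7] concentrate on constants. Reading unread cells of a permuted, padded bucket is a standard device [3, 6]. Cloak [16] uses a fixed temporal distribution of accesses as a heuristic optimization. Our refresh rule extends reservoir sampling [20], and the binary pattern is a randomized form of the Bentley–Saxe counter [19]. The tapes rest on the soft local time coupling of Popov and Teixeira [18].

Finally, obliviousness has been relaxed to differential privacy [13, 14, 15]. Those works give tunable constructions and order-of-growth bounds, rather than optimal constants. Our second lower bound shares with [14] the idea of testing a scheme with a read of random recency.

## Appendix A: Proofs

In the lower bounds, a download during request $u$ has *age* $u-t$ if its cell was last uploaded during request $t$. We set $t=0$ if the cell was never uploaded. These ages are functions of $Y$.

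We also use Pinsker's inequality in the following form. The joint law of a pair with mutual information $I$ bits is within $\sqrt I$, in total variation, of the product of its marginals.

### A.1 Lower Bound in Theorem 1.1

The *test* $(s,t)$ writes independent uniform values $V_1,\dots,V_s$ to blocks $1,\dots,s$ at times $t-s+1,\dots,t$. It then reads them in the same order at times $t+1,\dots,t+s$.

For any output $y$, let $Q(s,t)$ count the downloads at times $t+1,\dots,t+s$. Let $T(s,t)$ count those among them that have age at most $s$ and whose cell was last uploaded at or before time $t$. Put $\Phi=T+Q/b$.

**Lemma 2. (Sequential Decoding)** *Suppose the request sequence contains the test $(s,t)$, and the other requests are independent of $V_1,\dots,V_s$. Then $\Phi(s,t)>s-m-1$ with probability at least $1-1/N-2^{1-b}$.*

*Proof.* Fix the scheme's randomness and the other requests. Encode $(V_1,\dots,V_s)$ as follows. First write the client's $mb$ bits after time $t$. Then, for each download counted by $Q$, write one bit saying whether it is counted by $T$. If it is, also write the cell's content. The total length is $b(m+\Phi)$.

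The decoder simulates requests $t+1,\dots,t+s$ in order. At time $u=t+i$ it knows $V_1,\dots,V_{i-1}$. It can therefore also simulate the scheme from the start through time $u-s-1$. Each cell downloaded at time $u$ falls into one of three cases.

- It was uploaded after time $t$. The decoder simulated that upload.
- It was last uploaded during $[u-s,t]$. It is flagged, and its content is in the encoding.
- It has not changed since time $u-s-1$. The decoder knows its content at that time.

So the decoder obtains the scheme's answer, which is $V_i$ if the scheme is correct. The encoding is thus injective on the values for which all answers are correct. Fewer than $2^{(s-1)b+1}$ of the $2^{sb}$ values can be of this kind and have $\Phi\le s-m-1$. Averaging and adding the error probability proves the lemma. ∎

Now let $\ell\le N^{-1+o(1)}$, and set
$$D=\left\lfloor\frac{\min(N,1/\ell)}{\ln N}\right\rfloor,\quad s_0=\lceil m\ln N\rceil,\quad s_1=\left\lfloor\frac D{\ln N}\right\rfloor,\quad H=\sum_{s=s_0}^{s_1}\frac1{s+1}.$$
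By (1), $H=(1-o(1))\ln(N/m)$.

Split time into $J=\lfloor n/D\rfloor$ windows of length $D$. In window $i$, run an independent test $\theta_i=(s,t)$. Choose $s\in[s_0,s_1]$ with probability $1/((s+1)H)$. Independently, choose $t$ uniformly among the $D'=D-2s_1$ middle times of the window. All remaining requests read block 1.

Write $I_i=I(\theta_i;Y)$. Since the $\theta_i$ are independent, $\sum_iI_i\le I(X;Y)\le\ell n$. Hence
$$\frac1J\sum_i\sqrt{I_i}\le\sqrt{2\ell D}=o(1).$$

Let $\mathbb E'$ denote expectation when $\theta_i$ is replaced by a copy independent of $Y$. Lemma 2, Pinsker's inequality and $(m+1)/s_0=o(1)$ give
$$\mathbb E'[\Phi/s]\ge1-o(1)-\sqrt{I_i}.\tag{2}$$

Fix an output with $r_i$ downloads in window $i$. A download of age $g\ge1$ is counted by $T(s,t)$ for at most $g$ values of $t$, and only when $s\ge g$. Since
$$g\sum_{s\ge g}\frac1{s(s+1)}=1,$$
the average of $T/s$ over $(s,t)$ is at most $r_i/(D'H)$. The average of $Q/s$ is at most $r_i/D'$. So (2) yields
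$$\frac{\mathbb Er_i}{D'}\left(\frac1H+\frac1b\right)\ge1-o(1)-\sqrt{I_i}.$$

Sum over $i$, using $H=o(b)$ and $JD'=(1-o(1))n$. The expected number of downloads is at least $(1-o(1))nH$. Some fixed request sequence attains at least this expectation. ∎

### A.2 Lower Bound in Theorem 1.2

Consider an uncoded scheme with cost $C$ and leakage rate $\ell=o(1)$. Set
$$\delta=(\ell+1/N)^{1/4},\quad s_0=\lceil m\ln N\rceil,\quad s_1=\lfloor N/\ln N\rfloor,\quad H=\sum_{s=s_0}^{s_1}\frac1s.$$
Let $p(s)=1/(sH)$ on $[s_0,s_1]$.

Choose the requests independently.

- With probability $1-\delta$, put $\theta_u=0$ and write a new ball, called ball $u$, to the block numbered $u$ modulo $N$.
- With probability $\delta p(s)$, put $\theta_u=s$ and read the block numbered $u-s$ modulo $N$.

For $u>s_1$ and $s\in[s_0,s_1]$, let $\sigma=u-s$ and $t=\sigma+\lfloor s/2\rfloor$. Define three events.

- $\mathcal A_{u,s}$: request $u$ makes a download with age in $[s/2,s]$.
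- $\mathcal B_{u,s}$: ball $\sigma$ is downloaded at a time strictly between $t$ and $u$.
- $\mathcal C_{u,s}$: the client holds ball $\sigma$ after request $t$.

Suppose that $\theta_u=s$, that $\theta_\sigma=0$, and that the answer is correct. If $\mathcal B_{u,s}$ and $\mathcal C_{u,s}$ both fail, the first download of ball $\sigma$ after time $t$ occurs at time $u$. Its cell was uploaded during $[\sigma,t]$, so $\mathcal A_{u,s}$ holds. The events $\mathcal B_{u,s}$ and $\mathcal C_{u,s}$ are determined before time $u$ and are independent of $\theta_u$. Therefore
$$1-\delta-\frac1N\le P(\mathcal A_{u,s}\mid\theta_u=s)+P(\mathcal B_{u,s})+P(\mathcal C_{u,s}).\tag{3}$$

Multiply (3) by $p(s)$ and sum over $s$ and $u$. Apply Pinsker's inequality to the event that $\theta_u\ne0$ and $\mathcal A_{u,\theta_u}$ holds. It shows that dropping the conditioning changes the sum by at most
$$\frac1\delta\sum_u\sqrt{I(\theta_u;Y)}\le\frac{n\sqrt\ell}\delta=o(n).$$

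Every interval $[a,2a]$ has $p$-mass at most $(\ln2+1/s_0)/H$. A download of age $g$ witnesses $\mathcal A_{u,s}$ only for its own $u$ and for $s\in[g,2g]$. A download of ball $\sigma$ at time $\sigma+a$ witnesses $\mathcal B_{\sigma+s,s}$ only for $s\in[a,2a]$. A ball held after request $t$ witnesses $\mathcal C_{u,s}$ for at most two pairs $(u,s)$. It follows that
$$(1-o(1))n\le2\,\frac{\ln2+1/s_0}{H}\,nC+\frac{2nm}{s_0H}.$$
Hence $C\ge(1-o(1))H/(2\ln2)=(\frac12-o(1))\log_2(N/m)$. ∎

### A.3 Properties of the Age Laws

From now on $N$ is sufficiently large. Put $\kappa=(1-\eta)c+\eta$. Thus $\kappa=1$ in Scheme I and $\kappa=c+O(\varepsilon)$ in Scheme II.

**Lemma 3. (Age Laws)**

1. *$R$ has intensity $\kappa/x$, and $P(R\cap(2M,A]=\emptyset)\le3/M$. Consecutive points of the binary pattern have ratio above 2.*
2. *$F_z$ is supported on $\{1,\dots,z\}$, and $F_z(g)\le2/(z-1)$ for $z\ge2$.*
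3. *Every unrequested block has $d\ge0$. If its index exceeds $A$, the law in Step 1 satisfies $\pi(u-g)=O(1/(\varepsilon g))$.*
4. *Let $\Delta(g)$ be the sum of $d(g)$ over the unrequested blocks. For $g\ge2$, the quantity $\frac\kappa{1-\varepsilon}\ln\frac g{g-1}$ is at least $\Delta(g)+F_{z^*}(g)$ in Scheme I, and at least $\Delta(g)$ in Scheme II.*

*Proof. Parts 1 and 2.* Each point of the binary pattern equals $x=2^\theta\sum_{i<j}\beta_i2^i$ for exactly one $j$ with $\beta_j=1$. The gap to the next point is $h=2^{\theta+j}$. For fixed $j$ and $\theta$, this $x$ is uniform on $(0,h)$ and independent of $\beta_j$. So the pairs (point, gap) have intensity
$$\frac12\cdot\frac1{h\ln2}\cdot\frac1h=\frac c{h^2},\qquad 0<x<h.$$
Integrating over $h>x$ gives point intensity $c/x$. Integrating over $h>\max(x,v-x)$ shows that $y^*$ has density $c/\max(x,v-x)$ on $(0,v]$.

For the Poisson pattern, $y^*$ is uniform on $(0,v]$. Thus, for any fixed $v$, the ratio $y^*/v$ has density
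$$\psi(y)=\frac{(1-\eta)c}{\max(y,1-y)}+\eta\quad(0<y\le1),$$
and zero beyond 1. On $(0,1]$, $\psi$ is $O(1)$-Lipschitz and lies in $[c,\frac32]$. Taking $v=A$ bounds the probability in part 1 by $\frac32\cdot2M/A=3/M$.

The variable $\xi y^*/v$ has density
$$\varphi(y)=\mathbb E\,\frac{\psi(y/\xi)}\xi=\frac1\varepsilon\int_y^{y/(1-\varepsilon)}\frac{\psi(t)}t\,dt.$$
It is at most 2, is at least $c$ on $(0,1-\varepsilon]$, and vanishes beyond 1. Also $\varphi(0+)\le\kappa/(1-\varepsilon)$. Its derivative is $(\psi(y/(1-\varepsilon))-\psi(y))/(\varepsilon y)$, so it is $O(1/\varepsilon)$-Lipschitz. With $k(v,x)=\varphi(x/v)/v$, we have
$$F_z(g)=\int_{z-1}^z\int_{g-1}^gk(v,x)\,dx\,dv.\tag{4}$$
Part 2 follows.

*Part 3.* For $d\ge0$, it suffices to show $k(v',x+1)\le k(v,x)$, where $v'=v+z'-z$.

In Scheme I, $k(v,x)$ is the average of $\mathbf 1\{x\le\xi v\}/(\xi v)$. The inequality holds for each $\xi$, because $v\le v'\le v+1$ and $\xi\le1$.

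In Scheme II, $v'=v+1$. For $x\ge v$ both sides vanish. For $x<v$, write $k(v,x)=(1-y)\varphi(y)/(v-x)$ with $y=x/v$. Adding 1 to both $v$ and $x$ fixes $v-x$ and increases $y$. So it suffices that, for each $\xi$, the function
$$(1-y)\frac{\psi(y/\xi)}\xi=(1-y)\left(\frac{(1-\eta)c}{\max(y,\xi-y)}+\frac\eta\xi\right)\mathbf 1\{y\le\xi\}$$
is nonincreasing. This is clear for $y\ge\xi/2$. For $y<\xi/2$, its derivative is at most
$$\frac{c(1-\xi)}{(\xi-y)^2}-\frac\eta\xi\le\frac{4c\varepsilon}{\xi^2}-\frac{4\varepsilon}\xi\le0.$$

Now let $z>A$. Both partial derivatives of $k$ are $O(1/(\varepsilon v^2))$, so $d(g)=O(1/(\varepsilon z^2))$. Moreover $\sum_gd(g)=F_{z'}(1)\ge c/z'$. Since $z>M^2$, the ages $g\le M$ contribute only $o(1/z)$ to this sum. The normalizing constant of $\pi$ is therefore $\Omega(1/z)$, and $\pi=O(1/(\varepsilon z))$. As $d(g)=0$ for $g>z$, the claim follows.

*Part 4.* By (4), for every integer $q\ge1$,
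$$\sum_{z\le q}\big(F_z(g)-F_z(g+1)\big)=\int_{g-1}^g\int_{x/q}^{(x+1)/q}\frac{\varphi(y)}y\,dy\,dx\le\Big(\sup_{y\le(g+1)/q}\varphi(y)\Big)\ln\frac g{g-1}.\tag{5}$$

In Scheme I, the indices form a permutation of $\{1,\dots,N\}$ both before and after the request, and $F_1(g+1)=0$. So $\Delta(g)+F_{z^*}(g)$ equals the left side of (5) with $q=N$. In this scheme $\varphi\le1/(1-\varepsilon)$.

In Scheme II, the indices are distinct and every term $F_z(g)-F_{z+1}(g+1)$ is nonnegative. So $\Delta(g)$ is at most the left side of (5) for every $q\ge Z$. Let $q\to\infty$. ∎

### A.4 Leakage of the Two Schemes

**Lemma 4. (Tape Lemma)** *Fix a list of tape operations. Suppose the arguments $S$ of its Appends are independent, each with the corresponding law $\pi$. Then the outcomes of the Draws and Advances are independent. Draw$(\pi)$ reports a tape with law $\pi$ and has an $\mathrm{Exp}(1)$ duration. An Advance reports independent Poisson counts whose means are the prescribed distances.*

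*Proof.* Consider a second experiment in which the tapes carry independent rate-1 Poisson processes from the start. Here an Append moves the frontiers at speeds $\pi(\tau)$ until one reaches a new point, and *defines* $S$ as that point's tape.

By the strong Markov property, the parts beyond the frontiers are always fresh Poisson processes. So the duration of an Append is $\mathrm{Exp}(1)$ and $S$ has law $\pi$, independently of each other and of the past. The two experiments therefore have the same law.

In the second experiment, the motion of the heads does not depend on the frontiers. Applying the strong Markov property to the heads alone proves the lemma. ∎

Fix a request sequence, and extend it arbitrarily beyond its end. The *transcript* of a batch consists of its patterns and of all stamps reported in Steps 2–4. It omits the labels and the identity of $y^*$.

**Lemma 5. (Independence Lemma)** *The transcripts have the following joint law. The patterns are independent copies of $R$. Given the patterns, each point $y\in R\cap(A,2Z]$ reports an age with law $W_y$, and each Advance reports Poisson counts as in Lemma 4, all independently.*

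*Proof.* We first show that the transcript of one batch has this law and is independent of the vector $\Sigma$ of stamps at the end of the batch.

Cut each block's trajectory at the times when the block is requested. The pieces are independent. Each requested age $g^*$ and each entry of $\Sigma$ is determined by a different piece. So the requested ages are independent of each other and of $\Sigma$, and each has its law $F_{z^*}$. Consequently the triples $(R,v,\xi)$ of Step 2 have their unconditioned laws, independently of each other and of $\Sigma$.

Now condition on $\Sigma$, on these triples, and on which blocks are refreshed at which times in the batch. This fixes the list of tape operations.

Each Append belongs to a different block, whose first change of stamp in the batch is a refresh at some known time $u$. What happens to that block after $u$ is independent of its earlier stamp $S$. For $\tau\le t_0$, the probability that $S=\tau$ and the first refresh occurs at $u$ is $d(u-\tau)$. The arguments $S$ are therefore conditionally independent, with exactly the laws $\pi$ of Step 1. Lemma 4 now gives the conditional law of all reports from Draws and Advances.

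The remaining report of each request, if $y^*>A$, is the age $\lceil\xi y^*\rceil$. Averaging over $\xi$ makes it an independent sample from $W_{y^*}$. So, given $\Sigma$, the patterns and the variables $v$, the reports have the stated law. This law involves neither $\Sigma$ nor the variables $v$, which proves the claim for one batch.

Tapes are reset in every batch, so later transcripts depend on the past only through $\Sigma$. Each transcript is therefore independent of the collection of all later ones. ∎

**Lemma 6. (Leakage)** *Scheme I has leakage rate 0. Scheme II has leakage rate at most $\ln^3N/\sqrt m$.*

*Proof.* The transcripts determine which bucket each download uses. Within a bucket, the client reads distinct entries, and it chooses them without reference to the bucket's permutation. The cells are therefore visited in an independent, uniformly random order, even after a failure. Uploads follow a fixed schedule.

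By Lemma 5, the law of $Y$ depends on $X$ only through the times and classes of the top-ups. Hence $\sum_y\max_xP(y\mid x)$ is at most the number of possible top-up schedules.

In Scheme I this number is 1. In Scheme II there are $n'\le(1+\varepsilon)n$ requests and at most $n'/B$ top-ups. So there are at most $(eB\log_2Z)^{n'/B}$ schedules. The leakage rate is thus
$$O(\ln N/B)=O(\ln^2N\,\ln\ln N/\sqrt m).\qquad∎$$

### A.5 Correctness and Cost

We use two standard bounds for a sum $U$ of independent nonnegative variables $U_i$ [21, Chapter 2]. If $\mathbb EU_i^k\le k!\,r^{k-1}\mathbb EU_i$ for all $k\ge2$, and $\mathbb EU\le\mu$, then
$$P(U\ge\mathbb EU+t)\le\exp\left(-\frac{t^2}{4r\mu+2rt}\right).\tag{6}$$
Without these conditions,
$$P(U\le\mathbb EU-t)\le\exp\left(-\frac{t^2}{2\sum_i\mathbb EU_i^2}\right).\tag{7}$$

Note that $\varepsilon^4M=\omega(\ln N)$. We follow the extended request sequence for $2Z+M$ further requests. All union bounds below involve polynomially many events.

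**Lemma 7. (Backlog Lemma)** *Except with negligible probability, every flush reaches all remaining labelled points on old tapes.*

*Proof.* Fix a time $u$ and an old tape $\tau$ with $g=u-\tau\le2Z$. Older tapes carry no labels, since blocks have age at most $Z$. Call the distance from head to frontier the *backlog*. We show that it is at most $15\varepsilon M/g$ just before Step 4.

For an interval of requests $[u_1,u]$ within the batch, let $U^+$ be the length appended to this tape. Let $U^-$ and $U^0$ be the distances its head moves in Draws and in top-ups. Appends add to the backlog, and head movements subtract from it, stopping at zero. Since Appends come first in each request, the backlog is at most
$$\max\Big(0,\ \max_{u_1}\,(U^+-U^--U^0)\Big).$$

*Means.* Take $u'\in[u_1,u]$ and put $g'=u'-\tau$. Then $g'>A$ and $g-M<g'\le g$. For each block, the probability of an Append at $u'$ times $\pi(\tau)$ equals $d(g')$. So the expected length appended at $u'$ is $\Delta(g')$, which is zero if $g'>Z$.

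If $g'\le Z$, every $y$ with $W_y(g')>0$ lies in $(A,2Z]$. Multiplying points by independent copies of $\xi$ preserves the intensity $\kappa/x$. The expected head movement in Draws at $u'$ is therefore
$$\mathbb E\sum_{y\in R\setminus\{y^*\}}W_y(g')=\kappa\ln\frac{g'}{g'-1}-F_{z^*}(g').$$
By Lemma 3.4, request $u'$ contributes at most $2\varepsilon/g$ to $\mathbb E(U^+-U^-)$ in Scheme I. In Scheme II it contributes at most $2\varepsilon/g+F_{z^*}(g')$.

For a request of class $j$, the extra term is at most $4/2^j$. It vanishes unless $2^j\ge g-M$, and it vanishes for requests with no class. If $2^j\ge g-M$, then $g\le2^{j+1}$, so each top-up of class $j$ moves this head by $4B/2^j$. The top-ups in the interval therefore pay for all but at most $B-1$ requests of each class. The unpaid amount is at most
$$\sum_{j:\,2^j\ge g-M}\frac{4(B-1)}{2^j}\le\frac{9\varepsilon M}g.$$
In both schemes, then, $\mathbb E(U^+-U^-)-U^0\le11\varepsilon M/g$.

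*Fluctuations.* The variable $gU^+$ is a sum of independent terms, one per block, and has mean $O(M)$. By Lemma 3.3, each term is an $\mathrm{Exp}(1)$ variable times an independent factor of size $O(1/\varepsilon)$. So (6) applies with $r=O(1/\varepsilon)$. The probability that $gU^+$ exceeds its mean by $\varepsilon M$ is $\exp(-\Omega(\varepsilon^3M))$.

By Lemma 4 and the proof of Lemma 5, $gU^-$ is a sum of at most $M$ independent terms, one per request. Each is a sum of $\mathrm{Exp}(1)$ durations with coefficients $gW_y(g')\le2/\varepsilon$, over points $y\in R\cap(g'-1,\,g'/(1-\varepsilon)]$. The number of such points has bounded second moment. By (7), the probability that $gU^-$ falls $\varepsilon M$ below its mean is $\exp(-\Omega(\varepsilon^4M))$.

Outside these events, the backlog is at most $13\varepsilon M/g$. ∎

**Lemma 8. (Capacity Lemma)** *Except with negligible probability, fewer than $m$ blocks have stamps that are not old at any time, and no bucket is asked for more than $K$ downloads.*

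*Proof.* A block whose stamp is not old has age at most $A+M$. By Lemma 3.2, the expected number of such blocks is $O(A\ln N)=o(m)$. The blocks are independent, so (6) with $r=1$ gives the first claim.

Now fix a bucket. We bound the expected number of reports of one of its $M$ stamps while that stamp is old.

- Step 2 contributes at most $\sum_{A<g\le2Z}\kappa\ln\frac g{g-1}=\kappa\Lambda$.
- Flushes occur at the end of each batch, and otherwise with probability at most $3/M$. They contribute $O(\varepsilon\Lambda)$.
- In Scheme II, at most $2^{j+1}/B+1$ top-ups of class $j$ affect the stamp. They contribute at most 9 per class, and at most $13\Lambda$ in all.

By Lemma 5, each of the three corresponding totals for the bucket is a sum of independent terms, one per request. Each term is a mixture of Bernoulli variables and Poisson variables of mean at most 1. This uses $A=M^2$ and, for the binary pattern, the fact that consecutive points have ratio above 2.

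Such terms satisfy the hypothesis of (6) with $r=1$. So each total exceeds its mean by $\varepsilon M\Lambda$ only with negligible probability. The resulting bounds are $(1+O(\varepsilon))M\Lambda$ in Scheme I and $14M\Lambda$ in Scheme II. Both are below $K$. ∎

*Proof of the upper bounds in Theorem 1.* Assume the conclusions of Lemmas 7 and 8.

Every block assigned to a bucket leaves it by age $Z$. If the block is refreshed, it is reported by the end of that batch. If it is requested, then $g^*>A$, so $y^*>A$ and it is reported in Step 2. Each real block thus accounts for exactly one download from its bucket. Real blocks and dummy downloads together number at most $K$. So the bucket neither overflows nor runs out of dummies. The client does not overflow either.

It remains to consider a request for a block that has been refreshed but not yet downloaded. Its stamp lies in the current batch, so $g^*\le M$ and $y^*\le2M$. Its index exceeded $A$ at the refresh and cannot fall before its next request, so $v>A$. Hence $R\cap(2M,A]=\emptyset$, and Step 4 delivers the block before Step 5. All answers are therefore correct.

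By Lemma 5, the expected number of downloads per request is at most $\kappa\Lambda$ in Step 2, at most 8 in Step 3, and at most $(4/M)\cdot15\varepsilon M\Lambda$ in Step 4. The inserted reads of Scheme II multiply the total by at most $1+\varepsilon$. The cost is thus at most
$$(\kappa+o(1))\ln(N/m).$$
This is $(1+o(1))\ln(N/m)$ for Scheme I and $(\frac12+o(1))\log_2(N/m)$ for Scheme II.

Both schemes are uncoded, and they upload at most $(1+\varepsilon)K/M$ blocks per request. Lemma 6 bounds their leakage. Together with A.1 and A.2, this proves Theorem 1. ∎
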